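# Finding the Closest Distribution without a Doubling Measure: The Value of a Random Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closest point distribution regression labels a target distribution by finding a nearby one among $N$ candidates, all seen only through samples. We ask how many samples are saved when the target comes from the same meta distribution as the candidates. Suppose that one density can be estimated from $n$ points. For every meta distribution, we find a 2-approximate nearest neighbour in $L^1$, up to a fixed additive error, with $\tilde O(N+\sqrt N\,n)$ points. This is optimal for general classes. For any factor below 2, or for a worst-case target, the cost is $\tilde\Theta(Nn)$. For smooth densities in $L^2$ we prove a similar dichotomy with threshold $\sqrt2$. We deduce the optimal $L^2$ sample complexity of Lipschitz distribution regression under a small ball condition, up to logarithms.

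## I. Introduction

In distribution regression, the inputs of the regression function $f$ are probability distributions. They are drawn from a meta distribution,
$$P_0,P_1,P_2,\ldots\sim\Psi ,$$
and each is observed only through sample points. We may request the labels $Y_i=f(P_i)$ for $i\ge1$, and we want the value $f(P_0)$ at the target. For example, $P_i$ may describe the cells in a tissue specimen, where every measured cell adds to the cost.

Ramazanli [1] proposed a closest point method for this problem. It estimates the target density, estimates new candidates until one is close, and returns the label of that candidate. Its analysis assumes that

- the densities are Hölder smooth,
- $f$ is Lipschitz,
- $\Psi$ is a doubling measure with exponent $d$.

About $N=\epsilon^{-d}$ candidates are examined to reach accuracy $\epsilon$. The total cost is therefore $N$ times the cost of one density estimate, and [1] asks how to reduce it.

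The problem in [1] draws the target from $\Psi$, but the analysis treats it as an arbitrary fixed point. We ask: **how many samples does a random target save, if nothing is assumed about $\Psi$?**

The answer depends sharply on the approximation factor. Suppose we want a candidate whose distance to the target is at most $c$ times the smallest distance, plus $\epsilon$. Let $n$ be the cost of one density estimate. For $\beta$-Hölder densities on $[0,1]^k$, put $K=\epsilon^{-k/\beta}$. Up to logarithmic factors, the optimal total numbers of sample points are as follows.

| Setting | Threshold for $c$ | Random target, $c$ above the threshold | Fixed target, or $c$ below the threshold |
|---|---|---|---|
| $L^1$, worst class with given $n$, constant $\epsilon$ | $2$ | $N+\sqrt N\,n$ | $Nn$ |
| $L^2$, Hölder class | $\sqrt2$ | $(N+\sqrt{NK})/\epsilon^2$ | $N\sqrt K/\epsilon^2$ |

In $L^1$ the smaller cost is attained at $c=2$ itself.

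Our method compares each candidate with the target and with some random *landmarks*. A candidate can look like a nearest neighbour to only a bounded number of well separated members of this pool. The target is a random member of the pool, so $t$ landmarks eliminate all but $O(N/t)$ candidates on average. We keep doubling the number of landmarks until there are about $\sqrt N$ landmarks and $\sqrt N$ candidates.

## II. Related work

Póczos, Rinaldo, Singh and Wasserman [2] analysed kernel distribution regression under a doubling condition. The adaptive model used here comes from [1].

The closest statistical work is on likelihood-free testing, where the target equals one of several unknown distributions. For two candidates, Gerber and Polyanskiy [3] found the trade-off between the sample sizes, and they asked about more candidates. Our $L^2$ procedure uses their trade-off in every round. Kumar, Pote and Scarlett [4, Appendix D] treat many candidates with budgets fixed in advance. There, all but one candidate must be sampled at a rate resembling identity testing, so the cost is again a product. Unequal sample sizes are also used for clustering in [5] and [6], where the inputs form groups with identical distributions or means. We assume neither exact matches nor groups.

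Adaptive nearest neighbour search with noisy distance measurements is studied in [7] and [8]. Clarkson [9] used queries exchangeable with the data to speed up search with exact distances, under a packing assumption.

Several tools below are standard:

- Scheffé tests [10];
- successive halving [11];
- Rankin's bound on obtuse sets of vectors [12];
- the perturbations of Ingster [13] and Paninski [14].

The thresholds $2$ and $\sqrt2$ are Kottman's separation constants [15] of $L^1$ and $L^2$. To our knowledge, the square root saving, its optimality and its thresholds are new.

## III. Preliminaries

We identify a distribution $P_i$ with its density $p_i$ on $[0,1]^k$. Distributions on finite sets are included as histograms. The norm $\|\cdot\|$ is that of $L^1$ or $L^2$, and $|\cdot|$ is the Euclidean norm.

**Definition 1.** A class of densities has *estimation cost* $n$ at accuracy $\eta$ if some estimator, given $n$ points from any member, has $L^1$ error at most $\eta$ with probability at least $3/4$.

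A class with $M$ members has estimation cost $O(\eta^{-2}\log M)$ [10].

With $O(\log(1/\delta))$ repetitions, a failure probability of $1/4$ can be reduced to $\delta$. For numbers we take the median. For density estimates of accuracy $\eta/3$, we take one that is within $2\eta/3$ of more than half of the estimates. It then has accuracy $\eta$.

Let $\mathcal H$ be the class of densities with $\beta$-Hölder norm at most $H$, where $H>1$. These densities are bounded by $H$. Put $K=\epsilon^{-k/\beta}$, with $0<\epsilon<1$.

If $\eta$ is a fixed multiple of $\epsilon$, piecewise polynomials give a space of dimension $O(K)$ that approximates every $p\in\mathcal H$ within $\eta$ in $L^2$. Let $\phi$ be the vector formed by an orthonormal basis of this space. For $X\sim p$, the mean of $\phi(X)$ is the coefficient vector of the projection of $p$. Since $\int\langle u,\phi\rangle^2p\le H|u|^2$ for all $u$,
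$$\operatorname{Cov}\phi(X)\preceq H\cdot\mathrm{Id}.\tag{1}$$
In particular, $\mathcal H$ has estimation cost $O(K/\epsilon^2)$ at any accuracy proportional to $\epsilon$.

**Definition 2.** The meta distribution $\Psi$ satisfies the *small ball condition* with exponent $d$ if $\Psi(B(s,r))\ge r^d$ for all $s$ in its support and all $0<r\le1$.

This condition follows from the assumptions of [1], and it is the only consequence of doubling used there. We need it only in Theorem 5. Constants may depend on $c,\beta,k,H$ and $d$.

## IV. Main Results

**Problem setup:** The target $P_0$ and the candidates $P_1,\dots,P_N$, with $N\ge4$, are independent draws from an unknown $\Psi$ on a given class. A procedure adaptively requests sample points from them, and its *budget* is the maximum total number of requests. For $c\ge1$, it is a *$(c,\epsilon)$-search* if, for every $\Psi$, with probability at least $0.9$ it returns $\hat\imath\in\{1,\dots,N\}$ such that
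$$\|P_{\hat\imath}-P_0\|\le c\min_{1\le i\le N}\|P_i-P_0\|+\epsilon .$$
A search *for a fixed target* must meet this guarantee for each $P_0$ in the support of $\Psi$.

The algorithm below uses a constant $\kappa$ and a score $s_0(i)$, which is an approximate lower bound on the distance from $P_i$ to the target. Both are specified in the proofs.

> **Landmark Halving**
>
> 1. Put $J=\lfloor\frac12\log_2N\rfloor$. Call $1,\dots,2^J$ the landmarks, and let $R=\{2^J+1,\dots,N\}$.
> 2. For $j=1,\dots,J$:
>    - Using fresh samples, compute the score $s_0(i)$ of every $i\in R$ against the pool $A_j=\{0,1,\dots,2^j\}$.
>    - Keep in $R$ the $M_j=\lceil100(\kappa+1)Nj^22^{-j}\rceil$ members with the lowest scores, or all members if there are fewer.
> 3. Estimate the distance to $P_0$ of every landmark and every member of $R$.
>
> **Output:** the index with the smallest estimated distance.

Write $M_0=N$. Round $j$ scores at most $M_{j-1}=O(Nj^22^{-j})$ candidates, and Step 3 treats $O(\sqrt N\log^2N)$ distributions. Theorems 1 and 2 use only that $P_0,\dots,P_N$ are exchangeable, and both give success probability at least $0.95$.

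**Theorem 1.** *Suppose the class has estimation cost $n$ at accuracy $\epsilon/60$. In $L^1$ there is a $(2,\epsilon)$-search with budget*
$$O\big(N/\epsilon^2+\sqrt N\,n\log^3N\big).$$

*Proof.* We first state what is required of the scores. Write $D_{ab}$ for the distance between $P_a$ and $P_b$. For a parameter $\zeta>0$, put
$$r_a=\min_{0\le b\le N,\ b\ne a}D_{ab},\qquad \rho_a=r_a+\zeta .$$
Call $a\in A_j$ *isolated* if $D_{ab}>c(r_a+2\zeta)$ for all other $b\in A_j$. Let $s_a(i)$ be the score obtained when $a$ plays the role of the target and the rest of the pool are the landmarks. Our scores do not depend on the order of the landmarks.

**Lemma 1.** *Suppose that for each round $j$ and each $i>2^J$, conditionally on the distributions, the following hold with probability at least $1-2^{-j}/100$:*

- *(S1) $s_a(i)<D_{ai}+\zeta$ for all $a\in A_j$;*
- *(S2) at most $\kappa$ isolated members $a\in A_j$ have $s_a(i)<\rho_a$.*

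*Then with probability at least $0.97$, Step 3 includes an index $i$ with $D_{0i}\le c(r_0+2\zeta)$.*

The lemma is proved after the theorem. We apply it with $c=2$, $\kappa=1$, $\eta=\epsilon/20$ and $\zeta=4\eta$.

In round $j$, compute an estimate $\hat p_a$ of each pool member from $O(jn)$ points, and put $w_{ab}=\operatorname{sign}(\hat p_a-\hat p_b)$. Draw $O(j/\eta^2)$ points from candidate $i$, and let $\hat E_i$ denote the average over these points. Define
$$s_a(i)=\max_{b\in A_j\setminus\{a\}}\Big|\hat E_iw_{ab}-\int w_{ab}\,\hat p_a\Big| .$$
By Hoeffding's inequality and a union bound, with the required probability all $a,b\in A_j$ satisfy
$$\|\hat p_a-p_a\|\le\eta,\qquad\Big|\hat E_iw_{ab}-\int w_{ab}\,p_i\Big|\le\eta .$$
Then $s_a(i)\le D_{ai}+2\eta$, which gives (S1).

For (S2), suppose that distinct $a,b$ have $s_a(i)<\rho_a$ and $s_b(i)<\rho_b$. Since $w_{ba}=-w_{ab}$,
$$
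\begin{aligned}
D_{ab}&\le\int w_{ab}(p_a-p_b)+4\eta\\
&\le\Big|\int w_{ab}(p_a-p_i)\Big|+\Big|\int w_{ba}(p_b-p_i)\Big|+4\eta\\
&<\rho_a+\rho_b+8\eta=r_a+r_b+4\zeta .
\end{aligned}
$$
Hence $a$ and $b$ are not both isolated.

In Step 3, estimate each density from $O(n\log N)$ points, so that all estimates have accuracy $\eta$ with probability at least $0.99$. The estimated distances then have error at most $2\eta$. The output is therefore within $2(r_0+2\zeta)+4\eta=2r_0+\epsilon$ of the target.

Round $j$ costs $O(Nj^32^{-j}/\epsilon^2+j2^jn)$, and Step 3 costs $O(\sqrt N\,n\log^3N)$. Summing gives the stated budget. ∎

*Proof of Lemma 1.* Generate all samples in advance, so that scores are defined for eliminated candidates too. Fix $j$ and $i>2^J$. Let $E_{a,i}$ be the event that $a$ is isolated and $s_a(i)<\rho_a$.

Permuting the pool members together with their samples preserves the joint law. Thus all the events $E_{a,i}$, $a\in A_j$, have the same probability. By (S2),
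$$(2^j+1)\,\mathbb P(E_{0,i})=\mathbb E\sum_{a\in A_j}\mathbf 1_{E_{a,i}}\le\kappa+\frac{2^j+1}{100\cdot2^j}\le\kappa+1 .$$
By Markov's inequality, $E_{0,i}$ occurs for more than $M_j$ indices $i$ with probability at most $1/(100j^2)$.

Let $i^*$ be the first candidate at distance $r_0$ from the target. If some landmark is within $c(r_0+2\zeta)$ of the target, we are done. Otherwise $i^*>2^J$, and $0$ is isolated in every round.

In that case (S1) gives $s_0(i^*)<\rho_0$. Every candidate $i$ whose score is at most $s_0(i^*)$ then satisfies $E_{0,i}$. So $i^*$ survives the round if there are at most $M_j$ such indices. The total failure probability is at most $\sum_j(j^{-2}+2^{-j})/100<0.03$. ∎

In $L^2$ we need only inner products with the landmarks, which cost less than density estimates. Using several landmarks jointly also improves the factor.

**Theorem 2.** *For every $c>\sqrt2$, the class $\mathcal H$ admits a $(c,\epsilon)$-search in $L^2$ with budget*
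$$O\big(\epsilon^{-2}(N+\sqrt{NK}\log^3N)\big).$$

*Proof.* Choose $\Lambda\ge100$ so that $\gamma=c^2-2-160/\Lambda>0$. Put
$$\eta=\frac{\epsilon}{2c\Lambda+8},\qquad\zeta=\Lambda\eta,\qquad\kappa=1+\frac4\gamma .$$
In this proof $K$ denotes the dimension of the space in Section III, which changes the budget by at most a constant factor. Let $x_a\in\mathbb R^K$ be the coefficient vector of $p_a$. We apply Lemma 1 with $D_{ab}=|x_a-x_b|$, noting that
$$D_{ab}\le\|p_a-p_b\|\le D_{ab}+2\eta .$$
We also use the following elementary fact, for $u,v\ge0$ and $t>0$:
$$|u^2-v^2|\le2t(u+v+t)\quad\Longrightarrow\quad|u-v|\le3t.\tag{2}$$

**The score.** In round $j$ put
$$m_j=\Big\lceil\frac{8H}{\eta^2}\Big(1+\frac{2^j}{j}\sqrt{\frac KN}\Big)\Big\rceil,\qquad n_j=\Big\lceil\frac{8H}{\eta^2}\,\frac{j\sqrt{NK}}{2^j}\Big\rceil ,$$
and let $\sigma^2=8H/m_j$ and $\tau^2=8H/n_j$. Since $2^j\le\sqrt N$,
$$\sigma\le\eta,\qquad\sqrt K\,\tau^2\le\eta^2,\qquad\sqrt K\,\sigma\tau\le\eta^2.\tag{3}$$

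With $a$ as the target, estimate $y=x_i-x_a$ by a difference of empirical means of $\phi$, using $m_j$ points from each of the two distributions. Estimate each $y_b=x_b-x_a$ in the same way with $n_j$ points. By (1), the covariances are at most $(\sigma^2/4)\mathrm{Id}$ and $(\tau^2/4)\mathrm{Id}$ respectively. Make two independent copies of each estimate. The target uses four disjoint batches, two of each size, which are shared over all $i$ and $b$.

Independent random vectors $U,V$ with means $u,v$ and covariances $\Sigma_U,\Sigma_V$ satisfy
$$\operatorname{Var}\langle U,V\rangle=u^\top\Sigma_Vu+v^\top\Sigma_Uv+\operatorname{tr}(\Sigma_U\Sigma_V).$$
Take inner products of independent estimates, and then medians over $O(j)$ repetitions. By Chebyshev's inequality and (3), we obtain numbers $\hat g_{bb'},\hat h_b,\hat e$ such that
$$
\begin{aligned}
|\hat g_{bb'}-\langle y_b,y_{b'}\rangle|&\le\eta(|y_b|+|y_{b'}|+\eta),\\
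|\hat h_b-\langle y,y_b\rangle|&\le\eta(|y_b|+\eta)+\tau|y|,\\
\big|\hat e-|y|^2\big|&\le2\sigma|y|+\sqrt K\sigma^2 .
\end{aligned}\tag{4}
$$
For a fixed $i$, these hold for all $a\in A_j$ and $b,b'\in A_j\setminus\{a\}$ with probability at least $1-2^{-j}/100$. We work on this event.

Define $s_a(i)$ as the infimum of $|y|$ over *all* families of vectors $y,(y_b)$ that satisfy (4), with $\inf\emptyset=\infty$. The true vectors form one such family, so (S1) holds.

**Verification of (S2).** Let $Z$ be the set of isolated $a$ with $s_a(i)<\rho_a$, and suppose it is nonempty. Fix $a\in Z$ and a family satisfying (4) with $|y|<\rho_a$. Isolation gives $D_{ab}\ge\rho_a\ge100\eta$ for every other $b\in A_j$.

Compare this family with the true vectors. By (2), the first line of (4) with $b=b'$ gives $\big||y_b|-D_{ab}\big|\le3\eta$. The third line gives $D_{ai}\le\rho_a+3K^{1/4}\sigma$, and hence $\tau D_{ai}\le\eta\rho_a+3\eta^2$ by (3). Substituting these bounds in the first two lines yields
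$$
\begin{aligned}
|\langle y_b,y_{b'}\rangle-\langle x_b-x_a,x_{b'}-x_a\rangle|&\le3\eta(D_{ab}+D_{ab'}),\\
|\langle y,y_b\rangle-\langle x_i-x_a,x_b-x_a\rangle|&\le5\eta D_{ab}.
\end{aligned}\tag{5}
$$
In particular,
$$\langle x_i-x_a,x_b-x_a\rangle\le\rho_a(D_{ab}+3\eta)+5\eta D_{ab}\le1.1\,\rho_aD_{ab}.$$
For $b\in Z\setminus\{a\}$, add the same inequality with $a$ and $b$ exchanged. The left sides sum to $D_{ab}^2$, so $D_{ab}\le1.1(\rho_a+\rho_b)$. Since $\rho_b\le D_{ab}/\sqrt2$, it follows that $D_{ab}\le5\rho_a$.

Let $z$ be the point nearest to $x_i$ in the convex hull of $\{x_b:b\in Z\}$. Write
$$v=z-x_a=\sum_{b\in Z\setminus\{a\}}\nu_b(x_b-x_a),\qquad v'=\sum_{b\in Z\setminus\{a\}}\nu_by_b,$$
where $\nu_b\ge0$ and $\sum\nu_b\le1$. The projection property gives $\langle x_i-x_a,v\rangle\ge|v|^2$. By (5) and $D_{ab}\le5\rho_a$,
$$
\begin{aligned}
|v|^2&\le2\langle x_i-x_a,v\rangle-|v|^2\\
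&\le2\langle y,v'\rangle-|v'|^2+80\eta\rho_a\\
&\le|y|^2+80\eta\rho_a\le(1+80/\Lambda)\rho_a^2 .
\end{aligned}
$$
The point $z$ does not depend on $a$. Put $u_a=(x_a-z)/\rho_a$, so that $|u_a|^2\le2$. For distinct $a,b\in Z$, isolation gives
$$2\rho_a\rho_b\langle u_a,u_b\rangle=|x_a-z|^2+|x_b-z|^2-D_{ab}^2\le-\gamma\max(\rho_a,\rho_b)^2 .$$
Thus $\langle u_a,u_b\rangle\le-\gamma/2$, and
$$0\le\Big|\sum_{a\in Z}u_a\Big|^2\le2|Z|-\frac\gamma2|Z|(|Z|-1).$$
Hence $|Z|\le\kappa$, which is (S2).

**The final step and the cost.** In Step 3, estimate each $D_{0i}^2$ as in the first line of (4), using $O(\sqrt K\eta^{-2}\log N)$ points per distribution. Replace negative estimates by zero and take square roots. By (2), all resulting distances have error at most $3\eta$ with probability at least $0.99$. The output then has true distance at most
$$c(r_0+2\zeta)+8\eta\le c\min_{i\ge1}\|P_i-P_0\|+\epsilon .$$
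Round $j$ costs
$$O\big(j(M_{j-1}m_j+2^jn_j)\big)=O\big(\epsilon^{-2}(Nj^32^{-j}+j^2\sqrt{NK})\big),$$
and Step 3 costs $O(\epsilon^{-2}\sqrt{NK}\log^3N)$. Summing completes the proof. ∎

Applying Step 3 to all candidates gives a $(1,\epsilon)$-search even for a fixed target. Its budget is $O(Nn\log N)$ in the setting of Theorem 1, and $O(N\sqrt K\epsilon^{-2}\log N)$ in the setting of Theorem 2. The next two theorems match all four upper bounds up to logarithms.

**Theorem 3.** *Consider $\mathcal H$ with either norm, and fix $c\ge1$. There are constants $N_0,c_0>0$ such that the following hold whenever $N_0\le N\le e^{c_0K}$.*

1. *Every $(c,\epsilon)$-search has budget $\Omega\big((N+\sqrt{NK})/\epsilon^2\big)$.*
2. *Every $(c,\epsilon)$-search for a fixed target has budget $\Omega(N\sqrt K/\epsilon^2)$.*
3. *If $c<2$ in $L^1$, or $c<\sqrt2$ in $L^2$, every $(c,\epsilon)$-search has budget $\Omega(N\sqrt K/\epsilon^2)$.*

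*Proof.* It is enough to give a random instance on which any procedure with a smaller budget fails with probability greater than $0.1$. We use the following lemma, proved after the theorem.

**Lemma 2.** *Let $I$ be uniform on $\{1,\dots,N\}$. Consider experiments 0 and 1, each supplying a target stream and $N$ further streams of points. In experiment 0 the streams are independent of $I$. Put $\ell=\lfloor20T/N\rfloor$. Suppose that, given $I$, the experiments can be coupled so that with probability at least $0.95$, the first $\ell$ points of stream $I$ and the first $T$ points of every other stream agree. Then for any procedure with budget $T$, every event $E$ determined by $I$ and the output satisfies $\mathbb P_1(E)\le\mathbb P_0(E)+0.1$.*

**The densities.** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^k$, such that $\int\psi=0$ and $|\psi|\le1$. Let $\alpha=C_1\epsilon$. Split the unit cube into $K_0$ equal cubes, and let $\psi_u$ be the copy of $\psi$ on cube $u$, with unchanged height. Put
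$$p_\omega=1+\alpha\sum_u\omega_u\psi_u,\qquad\omega\in\{-1,0,1\}^{K_0}.$$
For small $\epsilon$, these densities lie in $\mathcal H$ when $K_0$ is about a small constant times $\alpha^{-k/\beta}$. Thus $K_0\asymp K$.

Let $\pi$ be the law of $p_\omega$ when the $\omega_u$ are independent and take each of the values $\pm1$ with probability $\theta/2$. Fix a small $\xi>0$, and take $c_0$ small. By Hoeffding's inequality, with probability at least $0.99$, a family of $N+1$ independent draws from $\pi$ is *regular*, meaning that

- each draw is at distance $(1\pm\xi)\Delta$ from the uniform density, and
- any two draws are at distance $(1\pm\xi)c_*\Delta$.

In $L^1$ we have $\Delta=\alpha\theta\|\psi\|_1$ and $c_*=2-\theta$. In $L^2$ we have $\Delta=\alpha\sqrt\theta\|\psi\|_2$ and $c_*=\sqrt2$.

For parts 1 and 2 take $\theta=1/2$. Choose $C_1$ so that all these distances exceed $4\epsilon$. For part 3, choose $\theta$, $\xi$ and $C_1$ so that also
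$$(1-\xi)c_*\Delta>c(1+\xi)\Delta+\epsilon.\tag{6}$$

**Part 1.** Draw $Q_1,\dots,Q_N$ independently from $\pi$. Let $\Psi$ be uniform on these atoms, and let the target be $Q_I$. We allow the procedure to sample any atom by its index. This only helps it, because it can simulate candidates by choosing random indices. This is experiment 1. In experiment 0 the target is an independent draw from $\pi$.

Let $X$ be the first $T$ points of the target stream, and let $W$ be the first $\ell$ points of stream $I$. The Kullback–Leibler divergence between the laws of $(X,W)$ in experiments 1 and 0 is the mutual information
$$\mathrm{MI}(X;W)=\sum_{t\le\ell}\mathrm{MI}(X;W_t\mid W_{<t}).$$
Each term is at most the expected divergence of the law of $W_t$ given $(X,W_{<t})$ from the uniform density. Bounding this by the $\chi^2$ divergence gives
$$\mathrm{MI}(X;W_t\mid W_{<t})\le\frac{\alpha^2}{K_0}\sum_u\mathbb E\big(\mathbb E[\omega_u\mid X,W_{<t}]\big)^2 .$$
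The sum is at most $K_0$. By Pinsker's inequality and the independence of the $\omega_u$, it is also at most
$$2\sum_u\mathrm{MI}(\omega_u;X,W_{<t})\le2\,\mathrm{MI}(\omega;X,W_{<t})\le2(T+\ell)\alpha^2 .$$
For $N\ge20$ we conclude that
$$\mathrm{MI}(X;W)\le\frac{20T\alpha^2}{N}\min\Big(1,\frac{4T\alpha^2}{K_0}\Big).$$

If $T$ is a small enough multiple of $(N+\sqrt{NK})/\epsilon^2$, Pinsker's inequality gives the coupling in Lemma 2. The procedure then names atom $I$ with probability at most $0.1+1/N$. However, atom $I$ occurs among the candidates with probability at least $1-1/e$. When it occurs and the atoms are regular, success requires naming it. So the failure probability exceeds $0.1$.

**Part 2.** Use the same instance, but replace $Q_I$, and hence the target, by the uniform density. In experiment 0 the target is uniform and all atoms are drawn from $\pi$.

Let $\omega,\omega'$ be independent. The $\chi^2$ divergence of $\ell$ points from a $\pi$-random density, relative to $\ell$ uniform points, is
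$$\mathbb E\Big(1+\frac{\alpha^2\|\psi\|_2^2}{K_0}\sum_u\omega_u\omega_u'\Big)^{\ell}-1\le\exp\Big(\frac{\ell^2\alpha^4}{2K_0}\Big)-1.\tag{7}$$
Thus Lemma 2 applies when $T$ is a small multiple of $N\sqrt K/\epsilon^2$. We finish as in part 1.

**Part 3.** Let $\Psi$ return the uniform density with probability $1/N$, and a draw from $\pi$ otherwise. With probability $(1-1/N)^N\ge1/3$, the target comes from $\pi$ and exactly one candidate $I$ comes from the uniform component. Condition on this event.

By (6), when the other draws are regular, $I$ is the only correct output. In experiment 0, replace candidate $I$ by a draw from $\pi$. By (7) and Lemma 2, a budget that is a small multiple of $N\sqrt K/\epsilon^2$ finds $I$ with probability at most $0.1+1/N$. The failure probability is at least $(0.89-1/N)/3>0.1$. ∎

*Proof of Lemma 2.* Run the procedure in both experiments with the same internal randomness. The outputs agree unless the coupling fails or stream $I$ is read more than $\ell$ times in experiment 0. In that experiment $I$ is independent of the run, so stream $I$ is read at most $T/N$ times in expectation. By Markov's inequality, the second event has probability at most $T/(N(\ell+1))\le0.05$. ∎

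Theorem 3 leaves open whether the term $\sqrt N\,n$ in Theorem 1 is needed. To show that it is, we surround a typical target with about $\sqrt N$ decoys. Learning any one distribution will rule out only a few of them.

**Theorem 4.** *Work in $L^1$. Fix $c\ge1$ and a sufficiently small constant $\epsilon>0$. For all large $N$ and all $n\ge C\log N$, with $C$ a suitable constant, each of the following holds for some class with estimation cost at most $n$ at accuracy $\epsilon/60$.*

1. *Every $(c,\epsilon)$-search has budget $\Omega(N+\sqrt N\,n/\log^2N)$.*
2. *If $c<2$ or the target is fixed, every $(c,\epsilon)$-search has budget $\Omega(Nn/\log(Nn))$.*

*Proof of part 1.* Put
$$\lambda=\lceil3\log_2N\rceil,\quad m=n-1,\quad m'=\Big\lfloor\frac m{\lambda+1}\Big\rfloor,\quad t=\Big\lfloor\frac{\sqrt N}{50(\lambda+1)}\Big\rfloor .$$
Let $q$ be a prime that is sufficiently large in terms of $N$ and $n$. We show that the budget $T=tm'$, which has order $\sqrt N\,n/\log^2N$, is not enough.

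**The class.** A member is described by a subspace $V\subseteq\mathbb F_q^m$, a set $S\subseteq\{1,\dots,N\}$, and *keys* $a_i\in\mathbb F_q^m$ for $i\in S$. A sample point is a pair $(x,y)\in\mathbb F_q^m\times\mathbb F_q^N$. Here $x$ is uniform on $V$, and $y_i=\langle a_i,x\rangle$ for $i\in S$. The other coordinates of $y$ are independent and uniform.

A member can be recovered exactly from $m+1=n$ points with probability $1-O(N/q)$. Indeed, the $x$-values span $V$ with probability $1-O(1/q)$, and they are always linearly dependent. So each coordinate outside $S$ fits a linear function of $x$ with probability at most $1/q$.

**The instance.** Draw $N$ independent uniform keys. *Hub* $i$ has $V=\mathbb F_q^m$ and $S=\{i\}$. For a *decoy*, $V$ is spanned by $m'$ independent uniform vectors, and $S$ contains each index independently with probability $N^{-1/2}$. All hubs and decoys use the same keys. Let $\Psi$ return a uniformly chosen hub with probability $1/2$, and a new decoy otherwise.

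With probability at least $\frac14e^{-1/2}>0.15$, the target is a hub, say $o$, and exactly one candidate $I$ is the same hub. Condition on this event and on $o$. Every other candidate is at distance at least $2(1-1/q)$ from the target, so $I$ is the only correct output. It suffices to show that it is found with conditional probability at most $0.2$.

Give the procedure the following list. It contains the index of every hub candidate other than $I$, and the set $S_h$ of every decoy $h$. For $I$ it contains a fake set $S_I$, distributed as the set of a decoy conditioned to contain $o$. Call $h$ a *suspect* if $o\in S_h$. Given the list, $I$ is uniform among the suspects.

With probability $1-o(1)$ as $N\to\infty$, the list has three properties.

- (a) The number of suspects is between $\sqrt N/4$ and $\sqrt N$.
- (b) Each index $i\ne o$ belongs to the sets of at most $\lambda$ suspects.
- (c) Any $t$ listed sets and any $t$ indices other than $o$ have at most $\lambda t$ incidences.

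Property (a) is binomial concentration. Given (a), property (b) fails with probability at most $N/\lambda!$. Property (c) fails with probability at most
$$N^{2t}\binom{t^2}{\lambda t}N^{-\lambda t/2}\le N^{2t}2^{-\lambda t}.$$
Fix a list with these properties.

**Few suspects can be exposed.** Let $T_h$ be the number of points drawn from candidate $h$. For $i\ne o$, define the *load* of key $i$ as
$$(\text{number of points drawn from copies of hub }i)+\sum_{h:\,i\in S_h}\min(T_h,m').$$
The weights $\min(T_h,m')$ are at most $m'$ and sum to at most $tm'$. By (c), any $t$ keys have total load at most $T+\lambda tm'\le tm$. Hence fewer than $t$ keys have load greater than $m$.

Call a suspect $h$ *exposed* if $T_h>m'$, or if some key in $S_h\setminus\{o\}$ has load greater than $m$. By (b), every run exposes at most $t+\lambda t\le\sqrt N/50$ suspects.

Let experiment 1 be the true one. In experiment 0, candidate $I$ really is a decoy with set $S_I$. There $I$ is independent of the run, so
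$$\mathbb P_0(I\text{ is exposed or returned})\le\frac{\sqrt N/50+1}{\sqrt N/4}\le0.1.\tag{8}$$

**The experiments agree until $I$ is exposed.** Up to a total variation error that tends to zero as $q\to\infty$, we can generate the $x$-values as follows.

- All values from hubs, and the first $m'$ values from each decoy, are independent uniform vectors. Call them *fresh*.
- Later values from a decoy are random linear combinations of its fresh values.

Only the first $T$ points of each stream matter. With probability tending to one, every collection of at most $m$ of these fresh vectors is linearly independent. Use the same $x$-values in both experiments, apart from those of candidate $I$ after its first $m'$. Condition on these values and on all keys outside $S_I\setminus\{o\}$.

Stop the run just before any request that would expose $I$. Consider $i\in S_I\setminus\{o\}$. Before the stop, key $a_i$ is evaluated at no more than $m$ fresh vectors, and they are linearly independent. So at each new fresh point, $y_i$ is uniform and independent of the past in both experiments. This holds jointly over all such $i$, because the keys are independent.

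At a later point of a decoy containing $i$, the value $y_i$ is the same linear combination of earlier observations in both experiments. All remaining coordinates are generated in the same way in both experiments. Therefore the stopped runs have the same law.

By (8), the procedure returns $I$ in experiment 1 with probability at most $0.1+o(1)$, as required.

Finally, suppose the budget is less than $N/20$. Withhold the list, and in experiment 0 replace candidate $I$ by a draw from $\Psi$ conditioned not to be hub $o$. Lemma 2 applies with $\ell=0$ and gives the term $\Omega(N)$. ∎

*Proof of part 2.* We repeat parts 2 and 3 of Theorem 3 with a different $\pi$. Take a prime $q$ of order $C'(Nn)^2$, with $C'$ a large constant. Divide $[0,1]$ into $q$ equal bins indexed by $\mathbb F_q$. Let $\alpha=1/2$, and let $\psi_u$ equal $+1$ and $-1$ on the two halves of bin $u$.

Fix a map $F:\mathbb F_q\to\{-1,0,1\}$ that takes each of the values $\pm1$ exactly $\lfloor\theta q/2\rfloor$ times. Put $\omega_u=F(g(u))$, where $g$ is a uniformly random polynomial of degree less than $m$.

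Together with the uniform density, these $p_\omega$ form a class of at most $q^m+1$ members. Its estimation cost is therefore at most $n$ for some $m\ge2$ of order $n/\log(Nn)$.

The $\omega_u$ are pairwise independent, so Chebyshev's inequality gives regularity with probability at least $0.99$. The required distance bounds, including (6) when $c<2$, hold because $\epsilon$ is a small constant.

Any $m$ sample points fall in distinct bins with probability at least $1-m^2/q\ge0.95$. Given distinct bins, they have the same law as uniform points, since the $\omega_u$ are $m$-wise independent with mean zero. This replaces (7). Lemma 2 then applies whenever $T\le Nm/20$. ∎

We now return to the regression problem of [1]. A procedure may draw any number of distributions from $\Psi$ and request their labels. Only sample points are charged. We normalise the Lipschitz constant of $f$ to one.

**Theorem 5.** *Consider estimating $f(P_0)$ within $\epsilon$ with probability at least $0.9$, for all 1-Lipschitz $f$ and all $\Psi$ on $\mathcal H$ that satisfy the small ball condition with exponent $d>0$. Let $T_{\rm rand}$ and $T_{\rm fix}$ be the optimal budgets for a random and a fixed target. As $\epsilon\to0$, in both norms,*
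$$T_{\rm rand}=\Omega\big(\epsilon^{-2-d}+\epsilon^{-2-\frac d2-\frac k{2\beta}}\big),\qquad T_{\rm fix}=\Omega\big(\epsilon^{-2-d-\frac k{2\beta}}\big).$$
*In $L^2$ both bounds are attained up to logarithmic factors. In $L^1$,*
$$T_{\rm rand}=O\big(\epsilon^{-2-d}+\epsilon^{-2-\frac d2-\frac k\beta}\log^3(1/\epsilon)\big).$$
*Moreover, $T_{\rm rand}=\Theta(\epsilon^{-2-d})$ if $d>k/\beta$ in $L^2$, or if $d>2k/\beta$ in $L^1$. All upper bounds use a single label.*

*Proof.* Draw $N=\lceil5(4/\epsilon)^d\rceil$ candidates. With probability at least $1-e^{-5}$, one of them is within $\epsilon/4$ of the target. Run the $(2,\epsilon/2)$-search of Theorem 1 or 2, and return the label of its output. For a fixed target, apply Step 3 to all candidates instead. Each search succeeds with probability at least $0.95$, so the upper bounds follow.

For the lower bounds, use the instances in parts 1 and 2 of Theorem 3 with $N=\lfloor(2\alpha)^{-d}\rfloor$. Each atom has mass at least $(2\alpha)^d$, and all atoms are within $2\alpha$ of one another. Hence the small ball condition holds.

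Give atom $i$ the label $2(-1)^i\epsilon$. When the atoms are regular, these labels are 1-Lipschitz and extend to a 1-Lipschitz function on $\mathcal H$. A procedure that can sample atoms by index can simulate all draws and all label requests.

An estimate within $\epsilon$ reveals the parity of $I$. Below the stated budgets, Lemma 2 bounds the probability of finding this parity by $\frac12+\frac1{2N}+0.1$. Adding the probability $0.01$ that regularity fails still leaves the success probability below $0.9$. ∎

For comparison, the method of [1] with a rate-optimal density estimator uses about $\epsilon^{-2-d-k/\beta}$ points. Our upper bounds improve on this by a power of $\epsilon$ for every $d,k$ and $\beta$, under a weaker assumption on $\Psi$. The lower bounds concern this weaker assumption and are not claimed for doubling measures.

## V. Conclusion

When the target is drawn like the candidates, the expensive part of closest point search grows as $\sqrt N$ rather than $N$, for every meta distribution. The saving disappears for a worst-case target, and also below the factor $2$ in $L^1$ or $\sqrt2$ in $L^2$.

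The logarithmic factors and the endpoint $c=\sqrt2$ remain open. Theorem 1 is optimal for general classes, but for Hölder densities in $L^1$ our regression bounds do not meet when $d<2k/\beta$. We have counted only sample points and have not optimised running time.
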